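# The Cost of Pareto Optimality for Truthful Mechanisms under Quantile Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with a quantile valuation values a bundle of indivisible items at a given quantile of the item values in it. Aziz, Narang and Suzuki introduced these valuations and asked what welfare strategyproof mechanisms can guarantee. We study this question for Pareto optimal mechanisms, with payments allowed.

Fix a rational quantile $\tau<1$, and consider balanced allocations of $m$ items to $n$ agents, where the bundle size is part of the input. Unless P = NP, no deterministic polynomial-time mechanism that is truthful and Pareto optimal approximates the utilitarian welfare within a factor of $2^{\mathrm{poly}(m)}$. If either truthfulness or Pareto optimality is dropped, a factor of $n$ is attainable.

The proof shows that, on a suitable family of instances, the two requirements force one price to equal an exact weighted optimum, up to a constant. It gives the same impossibility for combinatorial and multi-unit auctions with three-minded bidders, although the latter have a truthful PTAS. Unless NP = RP, the impossibility extends to universally truthful mechanisms that run in worst-case polynomial time and meet their guarantee with probability $3/4$. In contrast, for unconstrained allocations and many quantiles, including the median, we give a near-optimal universally truthful and Pareto optimal mechanism.

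## 1 Introduction

Maximizing welfare over allocations of indivisible items is often NP-hard, so one settles for an approximation. Two properties of the exact optimum are then at risk. The optimum is Pareto optimal, and VCG payments make it truthful [3, 8, 16]. It is natural to ask whether an approximation can keep both.

Consider a school that divides its students into equal classes, and adjusts the teachers' bonuses according to the classes they receive. The school may accept an assignment whose total value is below the best possible. It will find it harder to defend an assignment in which some teacher could be helped at no cost to any other. Such waste is easy to remove afterwards. However, a teacher who anticipates this repair may understate her values and wait to receive her preferred class for free.

*Quantile Valuations.* Aziz, Narang and Suzuki [1] model such agents by quantile valuations. A pessimist judges a bundle by its worst item, an optimist by its best item, and other agents by an item in between. For balanced allocations with bundles of size $k$, they give a $\min(k+1,n)$-approximation to the utilitarian welfare. They leave open what strategyproof mechanisms can achieve.

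*Truthfulness and Efficiency.* Quantile valuations are a simple setting for this question. An instance is a matrix of numbers, and any balanced allocation can be improved to a Pareto optimal one by bipartite matching. We show that even here, a deterministic polynomial-time mechanism with both properties loses every reasonable welfare guarantee, unless P = NP.

### 1.1 Our Results

Pareto optimality (PO) always refers to the allocation alone, and ignores payments. Table 1 summarizes the deterministic results.

| | PO only | Truthful only | Truthful and PO |
|---|---|---|---|
| Balanced, fixed rational $\tau<1$ | $\min(k+1,n)$ (Prop. 1) | $n$ (Prop. 1) | no $2^{\mathrm{poly}(m)}$ (Th. 1) |
| Multi-unit, three-minded | $1+\varepsilon$ (Sec. 5) | $1+\varepsilon$ [4] | no $2^{\mathrm{poly}(n,\log m)}$ (Th. 4) |

*Table 1. Approximation factors of deterministic polynomial-time mechanisms. The last column assumes P ≠ NP. The bundle size $k$ is part of the input.*

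*Balanced Allocations.* Our main result is the impossibility in Theorem 1. It does not assume that the mechanism is VCG-based, anonymous, scale invariant or individually rational, or that its payments can be computed. Any two of truthfulness, PO and an $n$-approximation can be had in polynomial time (Proposition 1). For $\tau=1$, all three can.

*Prices.* The impossibility rests on a structure theorem for any number of agents (Theorem 2). It concerns markets in which one agent, the *pivot*, can displace all the others. Suppose that a deterministic mechanism is truthful and PO, and that the pivot's price for doing so grows at most linearly with the others' values. Then this price is a constant plus the exact optimum of a weighted welfare problem, with weights that do not depend on the reports. Binary search on the pivot's report therefore solves that problem.

*Unconstrained Allocations.* The randomized form of the impossibility depends on balancedness. For $\tau\in\{0,1/3,1\}\cup\{t/(t+1):t\in\mathbb Z_+\}$, we give a polynomial-time, universally truthful and PO mechanism for unconstrained allocations. With probability at least $3/4$, it obtains a $1-4/n$ fraction of the optimum (Theorem 3).

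*Auctions.* The structure theorem also gives the impossibility for combinatorial and multi-unit auctions in which each bidder submits at most three bids (Theorem 4).

### 1.2 Related Work

*Truthful approximation and waste.* The closest earlier result is due to Nisan and Ronen [12]. They show that a truthful *VCG-based* combinatorial auction is either optimal or sometimes withholds an item from the only bidder who wants it. Our results reach a conclusion of this kind for arbitrary truthful mechanisms, with PO as the notion of avoiding waste.

Lavi, Mu'alem and Nisan [9] treat arbitrary truthful multi-unit auctions with two bidders that always sell every unit. They show that beating a factor of two is intractable. For single-minded bidders there is no such conflict: the greedy mechanism of Lehmann, O'Callaghan and Shoham [10] is truthful and PO, and gives a $\sqrt m$-approximation.

*Characterizations.* Roberts [14] characterized truthful mechanisms on unrestricted domains as affine maximizers. Analogues for auctions restrict attention to two bidders, or add conditions such as independence of irrelevant alternatives [6, 9]. Other mechanisms exist when units may remain unsold [5].

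Our use of one distinguished agent follows Christodoulou, Koutsoupias and Kovács [2]. In a scheduling problem, they derive linearity between one machine and each other machine, and then show that the coefficients do not depend on the remaining reports. We use PO to obtain such two-agent problems in a maximization setting, while the other agents also compete among themselves.

*Hardness of truthful mechanisms.* Papadimitriou, Schapira and Singer [13] separate truthful mechanisms from algorithms for public projects. Dobzinski and Vondrák [7] do so for combinatorial auctions, using succinct valuations for which demand queries are NP-hard. They ask for hardness when demand queries are easy. Our three-minded bidders have trivial demand queries, but we assume PO, so we do not settle their question as posed.

## 2 Model

We write $[t]=\{1,\dots,t\}$. There are $n$ agents and a set $M$ of $m$ items. Agent $i$ has a private rational value $v_i(g)\ge0$ for each item $g$. The quantile $\tau\in[0,1]$ is public and common to all agents.

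**Definition 1 (Quantile Valuations [1]).** For a nonempty bundle $B$, the value $v_i(B)$ is the $\max(1,\lceil\tau|B|\rceil)$-th smallest of the values $v_i(g)$ with $g\in B$. We set $v_i(\varnothing)=0$.

*Allocations.* An allocation $A$ partitions $M$ among the agents. Its utilitarian social welfare is $\mathrm{USW}(A)=\sum_i v_i(A_i)$. In the balanced setting we take $m=kn$, and every agent receives $k$ items. A bundle is then worth its $r$-th *largest* item value, where
$$r=\min(k,\;k-\lceil\tau k\rceil+1)\ge(1-\tau)k .$$

**Observation 1.** Disjoint sets of size at most $k$, one per agent, can be completed to a balanced allocation. Hence thresholds $\theta_i$ can be achieved simultaneously if and only if there are disjoint sets $R_i$ of size $r$ with $v_i(g)\ge\theta_i$ for all $g\in R_i$. This can be tested by bipartite matching.

An allocation is *Pareto optimal* if no other allocation is at least as good for every agent and better for some agent. It is a *$\rho$-approximation* if its USW is at least $1/\rho$ times the maximum. In the balanced setting, both comparisons are with balanced allocations.

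**Definition 2 (Mechanisms).** A deterministic mechanism maps the reported values to an allocation and payments. An agent's utility is her value minus her payment. The mechanism is *truthful* if a truthful report maximizes each agent's utility, whatever the others report. It is *PO* if its allocation is always Pareto optimal for the reported values.

A randomized mechanism is *universally truthful and PO* if every fixing of its random tape gives a truthful and PO deterministic mechanism. Polynomial time means worst-case polynomial time. Our negative results require only the allocation to be computed in polynomial time.

We use the standard weak monotonicity inequality. Fix the other reports, and suppose that agent $i$ receives $B$ when she reports $v_i$ and $B'$ when she reports $v_i'$. Adding her two incentive constraints gives
$$v_i'(B)-v_i(B)\le v_i'(B')-v_i(B'). \tag{1}$$

## 3 Balanced Allocations

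We first prove the impossibility, and then give mechanisms that satisfy any two of the three requirements.

**Theorem 1.** *Fix a rational $\tau\in[0,1)$ and a polynomial $P$. Consider balanced allocations, with $n$ and $k$ part of the input.*

1. *Unless P = NP, no deterministic polynomial-time mechanism is truthful, is PO, and always returns a $2^{P(m)}$-approximation.*
2. *Unless NP = RP, no polynomial-time universally truthful and PO mechanism returns a $2^{P(m)}$-approximation with probability at least $3/4$ on every instance.*

### 3.1 Pivot Markets

We begin by isolating the structure that the proof needs.

**Definition 3 (Pivot Market).** A pivot market has a *pivot* $0$, *ordinary agents* $1,\dots,\ell$, and a finite set of allocations. Every bundle of every agent has a *level* in $\{0,1,2\}$. Each ordinary agent has a nonempty collection of possible *goals*. A goal is a set of her level-2 bundles, and it is *met* if she receives one of them. We require the following.

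- **(P1)** In every allocation, the levels of the pivot and of any one ordinary agent sum to at most $2$.
- **(P2)** Some allocation has the pivot at level 2. For each $i\in[\ell]$, some allocation has both the pivot and $i$ at level 1.
- **(P3)** If the goals of a possibly empty set of ordinary agents can be met simultaneously, then they can be met with all ordinary agents at level 2.

The valuations, or *types*, have rational parameters. A pivot of type $(b,a)$, with $0\le b\le a$, values the three levels at $0$, $b$ and $a$. An ordinary agent has a type $(x,s,d,G)$, where $0\le x<s$, $d\ge0$ and $G$ is a goal. She values level 0 at $0$ and level 1 at $x$. She values a level-2 bundle at $s+d$ if it meets $G$, and at $s$ otherwise. When $d=0$, the goal is not part of the type.

**Example 1.** Take $2\ell$ identical units. An ordinary agent's level is her number of units, capped at two. The pivot is at level 2 with all the units, at level 1 with all but one, and at level 0 otherwise. If the only goal is to reach level 2, this is a pivot market. The next lemma adds a packing problem to this example.

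**Lemma 1.** *Fix a rational $\tau<1$. For every $\ell$, one can construct in time polynomial in $\ell$ a set of items with the following properties.*

1. *The balanced allocations among $\ell+1$ agents form a pivot market, and every type is a $\tau$-quantile valuation.*
2. *There is a set $E$ of $\binom{\ell}{2}$ items such that each ordinary agent has one goal for each $S\subseteq E$. Goals of different agents can be met simultaneously if and only if their sets are pairwise disjoint.*

*Proof.* Let $C$ consist of $E$ and two items $p_i,p_i'$ for each $i\in[\ell]$. Put $k=\lceil |C|/(1-\tau)\rceil$, so that $r\ge|C|$. Add the following items:

- a set $F_0$ of size $r-|C|$;
- a set $F_i$ of size $r-2$ for each $i\in[\ell]$;
- single items $f_0,f_1,\dots,f_\ell$.

This makes $(\ell+1)r-\ell+1\le(\ell+1)k$ items. Add dummy items to reach $(\ell+1)k$. Define
$$W_0=C\cup F_0,\qquad W_i=E\cup\{p_i,p_i'\}\cup F_i\quad(i\in[\ell]).$$
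For every agent $i\ge0$, a bundle has level 2 if it contains at least $r$ items of $W_i$. It has level 1 if it contains $f_i$ and exactly $r-1$ items of $W_i$. Otherwise it has level 0.

For $i\in[\ell]$ and $S\subseteq E$, let $R_i(S)$ consist of $S$, $p_i$, $p_i'$ and the first $r-2-|S|$ items of $F_i$. This set has size $r$. The corresponding goal is to receive a superset of $R_i(S)$.

For the pivot's type $(b,a)$, put value $a$ on $W_0$ and value $b$ on $f_0$. For an ordinary type, put value $s+d$ on $R_i(S)$, value $s$ on the rest of $W_i$, and value $x$ on $f_i$. All other values are zero. The $r$-th largest value in a bundle is then the value prescribed by Definition 3.

Since $|F_i|=r-2$, an ordinary agent at level $j$ holds at least $j$ items of $C$. Since $|W_0|=r$, a pivot at level $j\ge1$ misses at most $2-j$ items of $C$. This proves (P1).

For (P2) and (P3) we specify disjoint sets of size $r$ and complete them by Observation 1. Completion cannot lower a level or undo a goal. For (P2), either give $W_0$ to the pivot, or give $(W_0\setminus\{p_i\})\cup\{f_0\}$ to the pivot and $F_i\cup\{p_i,f_i\}$ to agent $i$. In the second case both stay at level 1, by (P1).

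Goals that are met simultaneously have disjoint sets $S_i$. Conversely, if the sets $S_i$ with $i\in I$ are disjoint, give $R_i(S_i)$ to each $i\in I$ and $R_i(\varnothing)$ to every other ordinary agent. This proves (P3) and the second property. ∎

### 3.2 The Price of the Pivot

Fix a pivot market and a deterministic truthful and PO mechanism for it. We only consider profiles in which **at most one ordinary agent has $x_i>0$**.

**Lemma 2.**

1. *If the pivot receives value zero, then all ordinary agents are at level 2 and the pivot is at level 0.*
2. *Suppose that $x_i>0$, and that the pivot has type $(b,a)$, is at a positive level, and receives value $b$. Then she and agent $i$ are both at level 1.*

*Proof.* For the first claim, apply (P3) to the goals that are currently met. The resulting allocation hurts nobody, and helps every ordinary agent who was below level 2. By PO there is no such agent, and (P1) puts the pivot at level 0.

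For the second claim, (P1) puts all ordinary agents at level at most 1. Those other than $i$ therefore receive value zero. If $i$ were at level 0, the allocation in (P2) would be a Pareto improvement. So $i$ is at level 1, and by (P1) so is the pivot. ∎

Fix the ordinary types. By truthfulness, the pivot's payment depends only on her level. She reaches level 0 by reporting $(0,0)$. For $j=1,2$, let $\pi_j$ be her payment at level $j$ minus her payment at level 0. Set $\pi_j=\infty$ if she cannot reach level $j$. Truthfulness for the type $(0,0)$ gives $\pi_j\ge0$.

Three kinds of report reveal these prices.

**Lemma 3.**

- **(A)** *A pivot of type $(0,a)$ is at level 2 if $a>\pi_2$, and at level 0 if $a<\pi_2$.*

*Suppose also that $x_i>0$ and $\pi_2<\infty$. Then $\pi_1\le\pi_2$, the levels of the pivot and of $i$ always sum to $2$, and the following hold.*

- **(B)** *A pivot of type $(b,b)$ is at level 1 if $b>\pi_1$, and at level 0 if $b<\pi_1$.*
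- **(C)** *A pivot of type $(b,b+t)$ with $b>\pi_1$ is at level 2 if $t>\pi_2-\pi_1$, and at level 1 if $t<\pi_2-\pi_1$.*

*Proof.* The pivot receives a level that maximizes her value minus its price. By Lemma 2, type $(0,a)$ is never at level 1, which gives (A).

Now let $x_i>0$. Lemma 2 and (P1) show that the two levels sum to $2$, and that type $(b,b)$ is never at level 2. This gives (B). For $b>\pi_2$, type $(b,b)$ prefers level 2 to level 0, so she is at level 1. Hence $\pi_1\le\pi_2$. In (C), the pivot prefers level 1 to level 0, so she receives the better of levels 1 and 2. ∎

Each of these reports also leaves agent $i$ with only two possible levels. Her own incentives therefore constrain the pivot's prices.

**Lemma 4.** *Let agent $i$ change her type, while all other ordinary agents have fixed types with $x_j=0$. Let $x,x'$ be her old and new values for level 1. Let $w,w'$ be her old and new value functions on level-2 bundles, and let $\pi,\pi'$ be the old and new prices.*

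1. *If $w'>w$ pointwise, then $\pi_2'\ge\pi_2$.*

*If $x,x'>0$ and $\pi_2,\pi_2'<\infty$, then the following also hold.*

2. *If $w'-x'>w-x$ pointwise, then $\pi_1'\ge\pi_1$.*
3. *If $x'>x$, then $\pi_2'-\pi_1'\ge\pi_2-\pi_1$.*

*Proof.* Suppose that a claim fails. Choose a rational number strictly between the two quantities that it compares.

For the first claim, use this number as $a$ in (A). Agent $i$ moves from a level-2 bundle $B$ to level 0. Inequality (1) gives $w'(B)-w(B)\le0$, a contradiction.

For the second claim, use it as $b$ in (B). Agent $i$ moves from a level-2 bundle $B$ to level 1. Inequality (1) gives $w'(B)-w(B)\le x'-x$, a contradiction.

For the third claim, use it as $t$ in (C), with $b>\max(\pi_1,\pi_1')$. Agent $i$ moves from level 1 to level 0. Inequality (1) gives $x'-x\le0$, a contradiction. ∎

Let $V(s,d,G)$ be the price $\pi_2$ when each ordinary agent $i$ has type $(0,s_i,d_i,G_i)$. We omit $G$ when $d=0$. Let $\mathcal I(G)$ be the family of sets of ordinary agents whose goals can be met simultaneously. This family is closed under taking subsets. We write $\mathbf 1_J$ for the indicator vector of $J$, and $\mathbf 1$ for the all-ones vector.

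**Theorem 2.** *Consider a deterministic truthful and PO mechanism for a pivot market. Suppose that, for some constant $c$, we have $V(L\mathbf 1,0)\le cL$ for infinitely many positive integers $L$. Then there are constants $\gamma,\lambda_1,\dots,\lambda_\ell\ge0$ such that, for all $s$, $d$ and $G$,*
$$V(s,d,G)=\gamma+\sum_{i=1}^{\ell}\lambda_is_i+\max_{I\in\mathcal I(G)}\sum_{i\in I}\lambda_id_i .$$

We assume the hypothesis for the rest of this subsection. Applying Lemma 4(1) to one agent at a time shows that $\pi_2\le V(L\mathbf 1,0)$ whenever $L$ exceeds every $s_i+d_i$. In particular, $\pi_2$ is always finite.

**Lemma 5.** *With all other parameters fixed, $V$ is an affine and nondecreasing function of $s_i$.*

*Proof.* In this proof, write $s$ for $s_i$. For rationals $0<x<s$, let $\pi_j(x,s)$ be the prices when agent $i$ has type $(x,s,d_i,G_i)$. For real $y>0$, define
$$\varphi(y)=\inf_{s>y}\pi_2(x,s),\qquad \psi(y)=\inf_{s-x>y}\pi_1(x,s),\qquad \chi(y)=\inf_{x>y}\,(\pi_2-\pi_1)(x,s).$$
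Each infimum ranges over all such pairs $(x,s)$ that satisfy the stated condition. The three functions are finite and nondecreasing.

Fix reals $u,y>0$. Take strictly decreasing rational sequences $u_j\to u$ and $x_j\to y$, and put $s_j=u_j+x_j$. We have $\pi_2(x_j,s_j)\ge\varphi(u+y)$. For any pair $(x,s)$ with $s>u+y$, Lemma 4(1) gives $\pi_2(x_j,s_j)\le\pi_2(x,s)$ for all large $j$. Thus $\pi_2(x_j,s_j)\to\varphi(u+y)$.

In the same way, parts 2 and 3 of Lemma 4 give $\pi_1(x_j,s_j)\to\psi(u)$ and $(\pi_2-\pi_1)(x_j,s_j)\to\chi(y)$. We obtain Pexider's equation,
$$\varphi(u+y)=\psi(u)+\chi(y)\qquad(u,y>0).$$
For $h>0$ it implies
$$\varphi(u+y+h)-\varphi(u+y)=\psi(u+h)-\psi(u)=\chi(y+h)-\chi(y).$$
The second expression does not depend on $y$, and the third does not depend on $u$. The common value is therefore a function of $h$ alone. This function is additive and nonnegative, so it equals $\mu h$ for some $\mu\ge0$. Hence $\varphi$ is affine.

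Finally, Lemma 4(1) also applies when $x=0$. It places the value of $V$ at $s$ between $\varphi(s-\eta)$ and $\varphi(s)$, for every $\eta\in(0,s)$. That value is therefore $\varphi(s)$. ∎

So far, the slope could depend on all the other parameters. The growth hypothesis rules this out.

**Lemma 6.** *There is a vector $\lambda\ge0$, independent of $d$ and $G$, such that $V(s,d,G)=\lambda\cdot s+U(d,G)$ for some function $U$. This function is nondecreasing in $d$. Its value $\gamma$ at $d=0$ satisfies*
$$0\le\gamma\le U(d,G)\le\gamma+\lambda\cdot d. \tag{2}$$

*Proof.* Fix $d$ and $G$. By Lemma 5, $V$ is affine in each $s_i$ separately, so it is a multi-affine polynomial in $s$.

Suppose that it has a monomial of degree at least two. Choose one whose set $S$ of variables is maximal under inclusion, and let $\alpha\neq0$ be its coefficient. Take the mixed difference of $V$ over $s_i\in\{1,1+L/2\}$ for $i\in S$, with all other coordinates equal to $1$. This difference equals $\alpha(L/2)^{|S|}$. For infinitely many $L$, all the values involved lie in $[0,cL]$, so its absolute value is at most $2^\ell cL$. This is impossible for large $L$.

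Hence $V$ is affine in $s$, with a slope vector $\lambda(d,G)\ge0$. Take any other pair $(d',G')$ and a rational $h>\max_i d_i$. Lemma 4(1) gives
$$V(s,d,G)\le V(s+h\mathbf 1,d',G')\qquad\text{for all }s.$$
Letting $s_i\to\infty$ shows that $\lambda_i(d,G)\le\lambda_i(d',G')$. By symmetry, the slopes are equal.

For $d'\ge d$ and rational $\eta>0$, Lemma 4(1) also gives
$$V(s,d,G)\le V(s+\eta\mathbf 1,d',G)\qquad\text{and}\qquad V(s,d,G)\le V(s+d+\eta\mathbf 1,0).$$
Letting $\eta\to0$ proves monotonicity and the upper bound in (2). Letting $s\to0$ in $V(s,0)\ge0$ gives $\gamma\ge0$. ∎

It remains to determine $U$. Fix $G$ and drop it from the notation. The next lemma relates $U$ to the allocation that is chosen when the pivot narrowly loses.

**Lemma 7.** *Let $K>0$ and $d\in[0,K]^\ell$ be rational. There is a set $I\in\mathcal I$ with the following properties.*

1. *If the support of $d$ belongs to $\mathcal I$, then $I$ contains it.*
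2. *For every $i$ and every rational $d_i'\in[0,K]$,*
$$U(d_i',d_{-i})\ \ge\ \begin{cases}U(d)+\lambda_i(d_i'-d_i)&\text{if } i\in I,\\ U(d)&\text{if } i\notin I.\end{cases}$$

*Proof.* Put $s=(K+1)\mathbf 1$. Choose nonnegative rationals $a_j<V(s,d)$ that converge to $V(s,d)$. If $V(s,d)=0$, take $a_j=0$ instead. When the pivot reports $(0,a_j)$, she receives value zero, so all ordinary agents are at level 2. Passing to a subsequence, we may assume that the set $I$ of agents whose goals are met does not depend on $j$.

If the support of $d$ is in $\mathcal I$, then by (P3) all ordinary agents can receive their highest values simultaneously. PO forces this outcome, which proves the first property.

For the second property, put $\delta=d_i'-d_i$ if $i\in I$, and $\delta=0$ otherwise. Let agent $i$ change her parameters to $d_i'$ and $s_i'=s_i-\delta+\eta$, where $\eta>0$ is rational. This is a valid type, since $\delta\le K$.

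The value of her previous bundle rises by $\eta$, so by (1) she does not move to level 0. By (P1) the pivot is not at level 2, and by (A) the new price is at least $a_j$. Letting $j\to\infty$ and $\eta\to0$ gives
$$\lambda\cdot s-\lambda_i\delta+U(d_i',d_{-i})\ge\lambda\cdot s+U(d),$$
as required. ∎

*Proof of Theorem 2.* We bound $U(d)$ from both sides.

**Lower bound.** Let $J\in\mathcal I$. We may assume that $d_i>0$ for all $i\in J$. Start from $\eta\mathbf 1_J$ for a small rational $\eta>0$, and raise the coordinates in $J$ to their values $d_i$ one at a time. The support stays equal to $J$. By Lemma 7, the step for agent $i$ adds at least $\lambda_i(d_i-\eta)$ to $U$. Using the monotonicity of $U$ and letting $\eta\to0$, we get
$$U(d)\ge\gamma+\sum_{i\in J}\lambda_id_i .$$

**Upper bound.** Choose a rational $K>\max_i d_i$ such that $K\lambda_j>\lambda\cdot d$ whenever $\lambda_j>0$. Starting from $d$, process the agents in order. For agent $i$, take the set $I$ that Lemma 7 gives for the current vector. If $i\in I$ and $\lambda_i>0$, set coordinate $i$ to $K$. Otherwise set it to $0$, which does not decrease $U$.

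The final vector is $K\mathbf 1_J$, for a set $J$ of agents with positive weights. By Lemma 7,
$$U(K\mathbf 1_J)\ge U(d)+\sum_{i\in J}\lambda_i(K-d_i). \tag{3}$$

Suppose that $J\notin\mathcal I$. Then the set that Lemma 7 gives for $K\mathbf 1_J$ misses some $j\in J$. That lemma and (2) yield
$$U(K\mathbf 1_J)\le U(K\mathbf 1_{J\setminus\{j\}})\le\gamma+K\sum_{i\in J}\lambda_i-K\lambda_j .$$
Together with (3), this gives $U(d)\le\gamma+\lambda\cdot d-K\lambda_j<\gamma$, which contradicts (2).

Hence $J\in\mathcal I$. By (2), $U(K\mathbf 1_J)\le\gamma+K\sum_{i\in J}\lambda_i$. Now (3) gives $U(d)\le\gamma+\sum_{i\in J}\lambda_id_i$. ∎

### 3.3 Hardness of Approximation

An approximation guarantee supplies the growth hypothesis and keeps many weights away from zero. We can then measure these weights and cancel them.

**Lemma 8.** *Let $\nu$, $\rho$ and $Z$ be positive integers, and consider a pivot market with $\ell=8\nu$. Suppose that a universally truthful and PO mechanism returns a $\rho$-approximation with probability at least $3/4$ on every profile.*

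*There is a procedure that selects a set $Q$ of $\nu$ ordinary agents and, with probability at least $1/7$, has the following property. Given any goals $G$ and any integer weights $0\le z_i\le Z$ for $i\in Q$, it finds a maximum-weight subset of $Q$ that belongs to $\mathcal I(G)$.*

*The number of calls to the mechanism, the bit length of the type parameters, and the additional running time are polynomial in $\ell$, $\log\rho$ and $\log Z$. For a deterministic mechanism, the procedure is deterministic and always succeeds.*

*Proof.* Draw the random tape once, generating bits as they are needed, and reuse it in every call. This fixes a deterministic truthful and PO mechanism, with price function $V$.

**Bounds on the weights.** Let $s=L\mathbf 1$ and $d=0$, and let the pivot report $(0,2\rho\ell L)$. A $\rho$-approximation must put her at level 2, since otherwise the welfare is at most $\ell L$. So for each $L$ we have $V(L\mathbf 1,0)\le2\rho\ell L$ with probability at least $3/4$.

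Next let $s=\mathbf 1+L\mathbf 1_{\{i\}}$ and $d=0$, and let the pivot report $(0,L/(2\rho))$. Putting her at level 2 gives welfare $L/(2\rho)$, while the optimum exceeds $L$. So for each $L$ we have $V(s,0)\ge L/(2\rho)$ with probability at least $3/4$.

If each event in a sequence has probability at least $3/4$, then infinitely many of them occur with probability at least $3/4$. For a fixed $i$, each of the following therefore holds with probability at least $3/4$:

- $V(\mathbf 1,0)\le2\rho\ell$;
- $V(L\mathbf 1,0)\le2\rho\ell L$ for infinitely many $L$;
- $V(\mathbf 1+L\mathbf 1_{\{i\}},0)\ge L/(2\rho)$ for infinitely many $L$.

Call $i$ *usable* if all three hold. This has probability at least $1/4$. In that case Theorem 2 applies, and
$$\gamma+\sum_j\lambda_j\le2\rho\ell,\qquad \lambda_i\ge\frac1{2\rho}.$$
The number of usable agents is at most $8\nu$ and has expectation at least $2\nu$. It is therefore at least $\nu$ with probability at least $1/7$. For a deterministic mechanism, every agent is usable. Assume from now on that at least $\nu$ agents are usable.

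**Measuring the weights.** Put $\eta=1/(100\rho\nu Z)$. All prices used below lie in $[0,2\rho\ell(1+3\rho Z)]$. By (A), binary search on the pivot's report finds each of them within $\eta$, using only the allocations returned.

Since $\lambda_i=V(\mathbf 1+\mathbf 1_{\{i\}},0)-V(\mathbf 1,0)$, we obtain rational estimates $\tilde\lambda_i$ with error at most $2\eta$. Every usable agent has $\tilde\lambda_i\ge1/(3\rho)$. Let $Q$ consist of any $\nu$ agents who pass this test. If there are too few, the procedure stops.

**Optimizing.** Set $d_i=z_i/\tilde\lambda_i$ for $i\in Q$, and $d_i=0$ otherwise. Then $|\lambda_id_i-z_i|\le6\rho Z\eta$ for $i\in Q$. By Theorem 2, the difference $V(\mathbf 1,d,G)-V(\mathbf 1,0)$ is within $6\rho\nu Z\eta$ of the desired maximum weight. Measuring it adds an error of at most $2\eta$. The total error is less than $1/2$, so rounding gives the exact maximum.

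To find an optimal set, go through $Q$ and set $z_i=0$ whenever this leaves the maximum unchanged. Every agent whose weight stays positive belongs to every optimal set for the final weights. These agents therefore form a set in $\mathcal I(G)$ of maximum weight. ∎

*Proof of Theorem 1.* We reduce from Independent Set. Given a graph on $\nu$ vertices, build the market of Lemma 1 with $\ell=8\nu$. Its number $m$ of items is polynomial in $\nu$. Apply Lemma 8 with $\rho=\lceil2^{P(m)}\rceil$ and $Z=1$.

Identify the vertices with the agents in $Q$, and the edges with distinct items of $E$. Give each agent in $Q$ weight $1$, and the goal that corresponds to her incident edges. By Lemma 1, the subsets of $Q$ in $\mathcal I(G)$ are exactly the independent sets.

A deterministic mechanism thus finds a maximum independent set in polynomial time. A randomized mechanism does so with probability at least $1/7$. The returned set can be checked, so the error is one-sided, and repetition gives NP = RP. ∎

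### 3.4 Any Two Requirements Are Compatible

**Proposition 1.** *For every rational $\tau$ and balanced allocations with $m=kn$, there are deterministic polynomial-time mechanisms that are*

1. *truthful and PO;*
2. *PO and a $\min(k+1,n)$-approximation;*
3. *truthful and an $n$-approximation.*

*Proof.* Start from achievable thresholds $\theta_i$. Go through the agents in a fixed order, and raise each threshold as far as achievability allows. By Observation 1 this takes polynomial time. An allocation that meets the final thresholds is PO, since a Pareto improvement for agent $i$ would have allowed a higher threshold at her turn.

Starting from zero gives serial dictatorship with ties, as in [15]. Agent $i$ receives her best outcome among those that meet the earlier agents' thresholds, and no report takes her outside this set. This proves part 1, without payments. Starting from the values of the greedy $\min(k+1,n)$-approximation of [1, Theorem 2] proves part 2.

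For part 3, consider the following allocations. One agent $i$ receives any $k$ items. The remaining items, in index order, are cut into consecutive blocks of size $k$, which go to the other agents in index order. This range does not depend on the reports, so maximizing USW over it with VCG payments is truthful [12]. The range allows any one agent to receive her best bundle, so the result is an $n$-approximation.

To optimize over the range, enumerate $i$ and her threshold $\theta_i$, and scan the items by dynamic programming. Each item goes either to $i$ or to the current block. A state records:

- the position in the scan;
- the number of items given to $i$, and how many of them meet $\theta_i$;
- the threshold chosen for the current block, and how many of its items meet it.

Each completed bundle must contain at least $r$ items that meet its threshold, and it contributes that threshold to the objective. Thresholds range over item values, so there are polynomially many states. ∎

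For $\tau=1$, maximizing USW is a matching problem [1], so VCG meets all the requirements in polynomial time. The next two remarks explain two other restrictions in Theorem 1.

**Remark 1.** The guarantee in Theorem 1(2) cannot be replaced by a guarantee in expectation. Serial dictatorship with a uniformly random first agent is universally truthful and PO. It obtains at least $1/n$ of the optimum in expectation.

**Remark 2.** The factor $2^{P(m)}$ cannot be replaced by an arbitrary finite factor. Weighted VCG with weights $\Lambda,\Lambda^2,\dots,\Lambda^n$, where $\Lambda=2^{n^m}$, is truthful and PO and has a finite ratio. If the input length is below a sufficiently small constant times $n^m$, its allocation can be found by serial dictatorship. Otherwise, exhaustive search takes time polynomial in the input length.

## 4 Unconstrained Allocations

Without the balance requirement, one agent can absorb all unwanted items. This is the idea of the scapegoat algorithm in [1]. We choose the scapegoat at random and let her select the Pareto improvement.

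**Algorithm 1: Random Scapegoat.**

1. Choose an agent $z$ uniformly at random.
2. Compute a maximum-weight matching between the other agents and the items. Let $\theta_i$ be the value of the item matched to $i$, or zero if $i$ is unmatched.
3. Among the allocations with $v_i(A_i)\ge\theta_i$ for all $i\ne z$, return one that maximizes $v_z(A_z)$.
4. Agent $z$ pays nothing. Each $i\neq z$ pays $H_{-i}-\sum_{j\ne i,z}\theta_j$, where $H_{-i}$ is the maximum weight of a matching that uses neither $i$ nor $z$.

**Theorem 3.** *For unconstrained allocations and every $\tau$, Algorithm 1 is universally truthful and PO. It obtains at least a $1-1/n$ fraction of the optimal USW in expectation, and at least a $1-4/n$ fraction with probability at least $3/4$. It runs in polynomial time for $\tau\in\{0,1/3,1\}\cup\{t/(t+1):t\in\mathbb Z_+\}$.*

*Proof.* Step 3 is feasible, since all unmatched items can go to $z$. Let $H$ be the maximum matching weight in Step 2. The value of a nonempty bundle is the value of one of its items, so every allocation $A$ satisfies
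$$\sum_{i\ne z}v_i(A_i)\le H. \tag{4}$$

**Pareto optimality.** A Pareto improvement would also be a candidate in Step 3. By (4), every candidate gives each $i\ne z$ exactly $\theta_i$. Step 3 excludes an improvement for $z$.

**Truthfulness.** The candidates do not depend on the report of $z$, and a truthful report gives her the best of them. Now consider $i\neq z$, and define $H$ using her true values and the others' reports. Whatever she reports, the outcome satisfies $v_j(A_j)\ge\theta_j$ for all $j\ne i,z$. By (4), her utility is at most $H-H_{-i}$. A truthful report attains this bound.

**Welfare.** For an optimal allocation $A^*$, inequality (4) gives $H\ge\mathrm{USW}(A^*)-v_z(A_z^*)$. The last term has expectation $\mathrm{USW}(A^*)/n$. Markov's inequality gives the probability bound.

**Running time.** For each positive item value $\theta_z$ of agent $z$, we test whether all the thresholds can be achieved. If some $\theta_i$ is zero, agent $i$ can take all the leftover items, and the test is a matching problem.

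Otherwise, give an item value $1$ for agent $i$ if it meets her threshold, and value $0$ if it does not. The test asks whether this binary instance has an allocation in which every agent receives value $1$. For the stated quantiles, [1, Theorem 6] finds an allocation of maximum egalitarian welfare in polynomial time, which decides this. If no positive $\theta_z$ is achievable, give the unmatched items to $z$. ∎

## 5 Combinatorial and Multi-Unit Auctions

Theorem 2 and Lemma 8 use only Definition 3, so they also apply outside the quantile model.

A *three-minded* bidder lists at most three bundles, each with a value. She values an outcome at the largest value of a listed bundle that it contains, or at zero if there is none. In a combinatorial auction, the bundles are subsets of $m$ distinct items. In a multi-unit auction, they are quantities of $m$ identical units, with $m$ written in binary. Items may remain unsold.

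**Theorem 4.** *Fix a polynomial $P$. Both parts of Theorem 1 hold for combinatorial auctions with three-minded bidders, with the factor $2^{P(n+m)}$. They also hold for multi-unit auctions with three-minded bidders, with the factor $2^{P(n+\log m)}$.*

*Proof.* In each case we exhibit a pivot market and apply Lemma 8.

**Combinatorial auctions.** The items are a set $E$, one item $p_i$ for each ordinary agent, and one further item $q$. The pivot bids $a$ for all the items, and $b$ for all the items except $q$. These two bundles are her levels 2 and 1. Agent $i$ bids $x$ for $\{q\}$, $s$ for $\{p_i\}$ and, if $d>0$, $s+d$ for $\{p_i\}\cup S_i$. Here $S_i\subseteq E$ specifies her goal. She is at level 2 if she holds $p_i$, and at level 1 if she holds $q$ but not $p_i$. All other bundles have level 0.

A pivot at a positive level leaves at most the item $q$, which gives (P1) and (P2). Giving each $p_i$ to agent $i$ undoes no goal, which gives (P3). Goals can be met simultaneously exactly when the sets $S_i$ are disjoint. The reduction from Independent Set applies unchanged.

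**Multi-unit auctions.** Take a Knapsack instance with $\nu$ objects, positive integer sizes, integer profits and capacity $B$. Put $\ell=8\nu$, $D=2\ell+1$ and $m=2\ell+DB$.

The pivot bids $a$ for $m$ units and $b$ for $m-1$ units. Agent $i$ bids $x$ for one unit, $s$ for two units and, if $d>0$, $s+d$ for $2+Dc_i$ units. Here the positive integer $c_i$ specifies her goal. Levels are as in Example 1, so (P1) and (P2) hold.

If the goals of a set $I$ are met, then $D\sum_{i\in I}c_i\le m<D(B+1)$, and hence $\sum_{i\in I}c_i\le B$. Conversely, this inequality lets us meet those goals and give two units to every other ordinary agent. This proves (P3), and shows that the feasible sets are those that fit in the knapsack.

Assign the objects to the agents in $Q$, with sizes $c_i$ and profits $z_i$, and let $Z$ be the largest profit. Lemma 8 then solves Knapsack, and its output can be checked. ∎

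For multi-unit auctions with explicitly listed bids, Dobzinski and Nisan [4] give a deterministic truthful PTAS. Its allocation is easily made PO. Trim each bidder to the smallest quantity that preserves her value, and upgrade single bidders while the leftover units allow it. A factor of $1+\varepsilon$ is thus compatible with either requirement alone. By Theorem 4, no deterministic polynomial-time repair can achieve PO and keep both truthfulness and this factor, unless P = NP.

## 6 Conclusions and Future Work

A basic question of algorithmic mechanism design is what truthfulness costs in polynomial time [11]. We have shown that the answer can depend sharply on whether waste is allowed. For balanced quantile allocations with $\tau<1$ and unbounded bundle size, requiring PO raises the best deterministic truthful factor from at most $n$ to more than $2^{\mathrm{poly}(m)}$, unless P = NP. For multi-unit auctions with three-minded bidders, the corresponding jump starts from $1+\varepsilon$.

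Several questions remain open. Our pivot needs a large bundle, so Theorem 1 does not cover constant $k$. We also do not know whether a randomized truthful and PO mechanism can achieve an expected ratio that depends only on $k$ in polynomial time, or whether Theorem 3 has a deterministic counterpart. For auctions, the case of two-minded bidders lies between the greedy mechanism of [10] and Theorem 4. Finally, Theorem 2 determines one price in a pivot market. A characterization of truthful and PO mechanisms on all instances would be a natural next step.
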